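# The Critical Communication Strength of Generalized Multi-cluster Games under Partial-decision Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yi proposed a forward-backward-forward iteration for generalized Nash equilibrium seeking in multi-cluster games. It requires the communication strength $c$ to exceed a threshold which, like those of related methods, is inversely proportional to a Laplacian eigenvalue. We show that the true threshold is set by effective resistance. Let the pseudo-gradient be $\eta$-strongly monotone and $\kappa_0$-Lipschitz with $\kappa_0\ge4\eta$, and let $R$ be the largest effective resistance between agents of different clusters. On every network, the critical strength lies between $R\kappa_0^2/(7\eta)$ and $R\kappa_0^2/\eta$. The lower bound is given by games on which the iterates oscillate forever. For two clusters the critical strength is $R\kappa_0^2/(4\eta)$ up to an additive error of $3R\eta/2$. We also find the leading constant for single-agent clusters on unit-weight networks of large resistance. The improvement over the spectral condition can be of the order of the number of agents. The lower bound also shows that the threshold stated by Chen and Yi needs a correction. Consequences for Energy Internet topologies are discussed.

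## I. INTRODUCTION

In a multi-cluster game, the agents of each cluster share an objective and the clusters compete. Chen and Yi [1] studied such games with shared affine constraints, in the regime where an agent must estimate the decisions of other clusters. Their method is Tseng's forward-backward-forward (FBF) splitting [2], with a Laplacian term of strength $c$ that pulls the estimates together. Their main result [1, Thm. 3] asserts Fejér monotonicity and convergence to the variational generalized Nash equilibrium (v-GNE) once $c$ passes a spectral threshold. The size of this threshold matters, because the admissible step-sizes decrease like $1/c$.

Thresholds of this kind are standard under partial-decision information. Let $s_2(\mathcal L)$ be the algebraic connectivity of the whole network. Gadjov and Pavel [3] require $c\,s_2(\mathcal L)>\kappa_0^2/\eta+\kappa_0$. For generalized games, Pavel [4] requires

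$$c\,s_2(\mathcal L)>\frac{(\kappa_0+\kappa)^2}{4\eta}+\kappa,\tag{1}$$

where $\kappa$ is the Lipschitz constant of the extended pseudo-gradient. The same condition is used by the proximal-point method of [5]. Its role is to give restricted monotonicity of an augmented operator, a property that also underlies the recent primal-dual analysis in [6]. Other works tune the gains online [7], or obtain convergence rates with different algorithms [8], [9]. We know of no earlier result that determines, for each network, how large a fixed $c$ has to be.

In decentralized optimization, effective resistances have been used to choose gossip weights [10], and the spectral gap is known to be pessimistic [11]. The resistance radius used below comes from the maximum-variance problem of Devriendt, Martin-Gutierrez and Lambiotte [12].

This paper makes three contributions.

1. The conclusions of [1, Thm. 3] are proved under a resistance condition on $c$, together with a summable error bound. The condition is always weaker than (1), in some networks by a factor of the order of the number of agents.
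2. The condition is shown to be necessary, up to a universal constant, on every network. Necessity concerns convergence itself, so it does not depend on a choice of Lyapunov function. Sharp leading constants are obtained for two classes of networks.
3. A four-agent example shows that the threshold in [1] does not guarantee convergence of the FBF iteration.

Section II describes the game and Section III the algorithm. Section IV contains the results, Section V evaluates them on Energy Internet topologies, and Section VI concludes. Proofs are collected in the Appendix.

**Notations.** The norm $\|\cdot\|$ is Euclidean or spectral, and $\|y\|_\Psi^2=y^T\Psi y$. The second smallest eigenvalue of a symmetric matrix is $s_2(\cdot)$. The entrywise product is $\circ$, the diagonal part of a matrix is $\operatorname{Diag}$, the coordinate vectors are $e_u$, and $\mathrm i^2=-1$.

Consider a connected undirected graph with weights $w_{uv}$ and Laplacian $\mathcal L$. The energy of a vector-valued function $y$ on its nodes, and the effective resistance between two nodes, are

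$$\mathcal E(y)=\sum_{\{u,v\}}w_{uv}\|y(u)-y(v)\|^2,\qquad R_{uv}=(e_u-e_v)^T\mathcal L^\dagger(e_u-e_v).$$

The Cauchy–Schwarz inequality gives

$$\|y(u)-y(v)\|^2\le R_{uv}\,\mathcal E(y).\tag{2}$$

We use the following standard facts [13], [14]. Effective resistance is a metric, and it adds across cut vertices. For unit weights it is at most the graph distance. The Schur complement of $\mathcal L$ onto $\{u,v\}$ is the Laplacian of one edge of weight $1/R_{uv}$.

## II. GAME FORMULATION

### A. Multi-cluster Games with Full-decision Information

The model is that of [1], with a single index for each agent. There are $n$ agents, divided into $m\ge2$ clusters $\mathcal V^j$ of sizes $n_j$. Cluster $j$ has a leader $v_j$. Agent $u\in\mathcal V^j$ chooses $x_u\in\mathbb R^{q_j}$. Write $x^j=\operatorname{col}(x_u)_{u\in\mathcal V^j}$ and $x=(x^j,x^{-j})\in\mathbb R^q$. Cluster $j$ solves

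$$\begin{aligned}\min_{x^j}\ &\sum_{u\in\mathcal V^j}\big(f_u(x^j,x^{-j})+h_u(x_u)\big)\\ \text{s.t. }&x_u=x_{v_j}\ \ (u\in\mathcal V^j),\qquad \sum_{l=1}^mA^lx_{v_l}\le\sum_{l=1}^mb^l,\end{aligned}\tag{3}$$

where $b^l\in\mathbb R^w$. Put $h(x)=\sum_uh_u(x_u)$. The pseudo-gradient $F$ has blocks $F_u=\sum_{v\in\mathcal V^j}\nabla_{x_u}f_v$ for $u\in\mathcal V^j$, and $F^j$ collects the blocks of cluster $j$.

**Assumption 1.** For $u\in\mathcal V^j$, the function $f_u$ is convex and continuously differentiable in $x^j$, and $h_u$ is proper, closed and convex. Some point in the relative interior of $\operatorname{dom}h$ satisfies all constraints in (3).

**Assumption 2.** $F$ is $\eta$-strongly monotone and $\kappa_0$-Lipschitz on $\mathbb R^q$, with $\eta>0$.

**Assumption 3.** The agents of cluster $j$ communicate over a connected undirected weighted graph $\mathcal G^j$. The leaders communicate over a connected undirected weighted graph $\mathcal G_L$.

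Denote the Laplacians of these graphs by $L^j$ and $L_m^0$, and their energies by $\mathcal E_j$ and $\mathcal E_L$. From now on, $\mathcal L$, $\mathcal E$ and $R_{uv}$ refer to their union. Set

$$L=\operatorname{diag}(L^j),\quad \mathbf L=\operatorname{diag}(L^j\otimes I_{q_j}),\quad \mathbf L_0=L^0_m\otimes I_w,$$

and $\mathbf Ax=\operatorname{col}(A^jx_{v_j})$, $\mathbf b=\operatorname{col}(b^j)$.

The v-GNE is the solution of the variational inequality defined by $F$, $h$ and the constraints in (3). It exists and is unique by strong monotonicity, and we call it $x^*$. The constraints are polyhedral, so Assumption 1 permits the subdifferential sum rule [15, Thm. 23.8]. Hence there are $\lambda^*$ and $\mu^*$ with

$$\begin{gathered}0\in F(x^*)+\partial h(x^*)+\mathbf L\lambda^*+\mathbf A^T(\mathbf 1_m\otimes\mu^*),\qquad \mathbf Lx^*=0,\\ a^*:=\sum_j(A^jx^*_{v_j}-b^j)\in N_{\mathbb R^w_+}(\mu^*).\end{gathered}\tag{4}$$

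### B. Multi-cluster Games with Partial-decision Information

Agent $u$ stores an estimate $\hat x_u=\operatorname{col}(\hat x_{u,v})_v\in\mathbb R^q$, whose own block $\hat x_{u,u}$ is its decision $x_u$. Let $\hat x$ stack all estimates, and let $S$ be the selection matrix with $x=S\hat x$.

As in [1, Alg. 1], gradients are evaluated at the true decisions of the agent's cluster and at its estimates of the other clusters:

$$\mathbf F_u(\hat x)=F_u(x^j,\hat x_u^{-j}),\qquad u\in\mathcal V^j.$$

Let $\kappa$ be a Lipschitz constant of $\mathbf F$. By Assumption 2, one can always take $\kappa=\kappa_0\max_j\sqrt{n_j}$.

## III. DISTRIBUTED ALGORITHM

Let $\varpi=\operatorname{col}(\hat x,z,\lambda,\mu)\in\mathbb R^{nq}\times\mathbb R^{wm}\times\mathbb R^q\times\mathbb R^{wm}$. The operators of [1] are

$$\mathcal A\varpi=\begin{bmatrix}S^T(\mathbf F(\hat x)+\mathbf L\lambda+\mathbf A^T\mu)+c(\mathcal L\otimes I_q)\hat x\\ \mathbf L_0\mu\\ -\mathbf Lx\\ \mathbf b-\mathbf Ax-\mathbf L_0z\end{bmatrix},\qquad \mathcal B\varpi=\begin{bmatrix}S^T\partial h(x)\\0\\0\\N_{\mathbb R_+^{wm}}(\mu)\end{bmatrix}.$$

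The positive diagonal matrix $\Psi^{-1}$ carries the step-sizes $\rho_u,\sigma^j,\tau_u,\nu^j$ of the variables $\hat x_u,z^j,\lambda_u,\mu^j$.

**Algorithm 1** (FBF iteration of [1]). Choose $\varpi[0]$. For $k\ge0$, compute

$$\begin{aligned}\varpi[k']&=(\mathrm{Id}+\Psi^{-1}\mathcal B)^{-1}\big(\varpi[k]-\Psi^{-1}\mathcal A\varpi[k]\big),\\ \varpi[k+1]&=\varpi[k']+\Psi^{-1}\big(\mathcal A\varpi[k]-\mathcal A\varpi[k']\big).\end{aligned}\tag{5}$$

We abbreviate (5) as $\varpi[k+1]=\mathcal T\varpi[k]$. The resolvent consists of the local proximal maps of the $h_u$ and of projections onto $\mathbb R^w_+$.

**Assumption 4.** $\chi:=\ell_{\mathcal A}\|\Psi^{-1}\|<1$, where $\ell_{\mathcal A}$ is a Lipschitz constant of $\mathcal A$.

*Remark 1.* Iteration (5) is the one analyzed in the proof of [1, Thm. 3]. The agent-wise listing in [1] replaces an agent's stored entries for its own cluster by the true decisions, whereas (5) updates those entries through the Laplacian. The distinction disappears when all $n_j=1$. Every statement below concerns (5).

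## IV. THRESHOLD DEVELOPMENT AND CONVERGENCE ANALYSIS

### A. Threshold Development

Define the depth of cluster $j$ as $d_j=\max_{u\in\mathcal V^j}R_{uv_j}$, and let $d=\max_jd_j$. For $j\ne l$, the largest resistance between an agent of cluster $j$ and an agent of cluster $l$ is $\bar R_{jl}=d_j+R_{v_jv_l}+d_l$. Set

$$R=\max_{j\ne l}\bar R_{jl},\qquad r^2=\max_\pi\frac12\sum_{j\ne l}\pi_j\pi_l\bar R_{jl},\qquad \Lambda=r^2+\frac d4,\tag{6}$$

where $\pi$ ranges over probability vectors in $\mathbb R^m$. The definitions give

$$R/4\le r^2\le R/2,\qquad \Lambda\le 3R/4,\qquad R\le 2/s_2(\mathcal L).$$

Form an auxiliary graph $\mathcal G^\circ$ from $\mathcal G_L$ by attaching a new node $o_j$ to each leader $v_j$, through an edge of weight $1/d_j$. If $n_j=1$, put $o_j=v_j$ instead. The resistance between $o_j$ and $o_l$ is then $\bar R_{jl}$. Let $\mathcal E^\circ$ be the energy of $\mathcal G^\circ$, and fix a maximizer $\pi$ in (6). The first lemma is the optimality condition of the maximum-variance problem (cf. [12]) in the form we need.

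**Lemma 1.** Let $y$ be a vector-valued function on $\mathcal G^\circ$, and let $\bar y=\sum_l\pi_ly(o_l)$. Then $\|y(o_j)-\bar y\|^2\le r^2\mathcal E^\circ(y)$ for every $j$.

Define

$$c_1=\Lambda\Big(\frac{\kappa_0^2}{\eta}+\kappa_0\Big),\qquad c_2=\frac{R(\kappa_0^2-\eta^2)}{4\eta},\qquad c_3=\frac{(\kappa_0+\kappa)^2}{4\eta\,s_2(\mathcal L)}.$$

Let $\bar c=\min\{c_1,c_3\}$ if $m\ge3$, and $\bar c=\min\{c_2,c_3\}$ if $m=2$. The new quantities are $c_1$ and $c_2$. The quantity $c_3$ comes from a small rearrangement of the argument in [4]. It is included so that $\bar c$ is below the threshold in (1) for every game and network.

**Lemma 2.** Suppose Assumptions 1–3 hold and $c>\bar c$. For every $\hat x\in\mathbb R^{nq}$, with $x=S\hat x$, the quantity

$$Q(\hat x):=\langle x-x^*,\mathbf F(\hat x)-F(x^*)\rangle+c\,\mathcal E(\hat x)$$

satisfies

$$Q(\hat x)\ge\max\Big\{(c-\bar c)\,\mathcal E(\hat x),\ \frac\eta2\Big(1-\frac{\bar c}c\Big)\|x-x^*\|^2\Big\}.$$

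The spectral argument bounds the disagreement of every block at every node, which costs $1/s_2(\mathcal L)$. However, each block of $F$ is evaluated at only one node. We therefore regard each block of $F$, composed with the estimates, as a function on the graph. Controlling it at one node costs only a resistance, and the energies of the blocks add up to at most $\kappa_0^2$ times the energy of the estimates.

### B. Convergence Analysis

**Theorem 1.** Suppose Assumptions 1–4 hold and $c>\bar c$. Then $\operatorname{fix}\mathcal T=\operatorname{zer}(\mathcal A+\mathcal B)\neq\emptyset$. From any initial point, $\{\varpi[k]\}$ is Fejér monotone in $\|\cdot\|_\Psi$ with respect to this set and converges to one of its points. Every estimate $\hat x_u[k]$ converges to $x^*$. Moreover, for each $\varpi^*\in\operatorname{fix}\mathcal T$,

$$\sum_{k\ge0}\|x[k']-x^*\|^2\le\frac{\|\varpi[0]-\varpi^*\|_\Psi^2}{\eta(1-\bar c/c)},\qquad \sum_{k\ge0}\mathcal E(\hat x[k'])\le\frac{\|\varpi[0]-\varpi^*\|_\Psi^2}{2(c-\bar c)}.\tag{7}$$

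For the converse, fix the network, $\eta$ and $\kappa_0$. Call $c>0$ *safe* if $x[k]\to x^*$ for every game satisfying Assumptions 1–2, all step-sizes satisfying Assumption 4, and every initial point. The *critical strength* $c^*$ is the supremum of the unsafe values, or $0$ if there are none.

**Theorem 2.** Suppose Assumption 3 holds.

1. Every $c$ with
$$\eta R\le c<\frac R4\Big(\frac{\kappa_0^2}\eta-6\eta\Big)$$
is unsafe.
2. Suppose all $n_j=1$, and let $R_0$ be the largest effective resistance between adjacent agents. Then
$$\liminf_{\kappa_0/\eta\to\infty}\ \frac{\eta\,c^*}{\kappa_0^2}\ge r^2-R_0.$$

In both parts, convergence fails for quadratic games with scalar decisions in $[-1,1]$, and the step-sizes can be taken below any prescribed bound.

Combining the two theorems determines the critical strength.

**Theorem 3.** Suppose Assumption 3 holds and $\kappa_0\ge4\eta$.

1. On every network,
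$$\frac{R\kappa_0^2}{7\eta}\le\frac R4\Big(\frac{\kappa_0^2}\eta-6\eta\Big)\le c^*\le\Lambda\Big(\frac{\kappa_0^2}\eta+\kappa_0\Big)\le\frac{R\kappa_0^2}{\eta}.$$
2. For two clusters with arbitrary inner graphs,
$$\frac R4\Big(\frac{\kappa_0^2}\eta-6\eta\Big)\le c^*\le\frac R4\Big(\frac{\kappa_0^2}\eta-\eta\Big).$$
3. For single-agent clusters and unit weights, every limit point of $\eta c^*/\kappa_0^2$ as $\kappa_0/\eta\to\infty$ lies in $[r^2-1,\ r^2]$.

*Remark 2.* The threshold stated in [1] is

$$c_{\min}=\frac{(\kappa_0+\kappa)^2+4\eta\kappa}{4\eta\,\big(s_2(L)+s_2(L^0_m)\big)}.$$

Its derivation uses $s_2(L)+s_2(L_m^0)$ as a lower bound for $s_2(\mathcal L)$, which is not valid in general. Take two clusters of two agents with unit weights, so that $R=3$, $s_2(L^0_m)=2$ and $s_2(\mathcal L)=2-\sqrt2$. Let $\eta=1$ and $\kappa_0=10$. The games used in Theorem 2 admit $\kappa=\kappa_0$, so $c_{\min}\le55$. Yet $c=60$ is unsafe, so [1, Thm. 3] does not hold for (5) with this threshold.

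On this network Theorem 3 gives $70.5\le c^*\le74.25$. The valid spectral condition (1) asks for $c>187$.

*Remark 3.* The oscillating examples generally use different step-sizes for different agents, as Assumption 4 and [1] allow. On unit-weight rings and tori with even side lengths, Theorem 2(2) also holds with all step-sizes equal. This is checked at the end of its proof.

## V. APPLICATION IN ENERGY INTERNET

In the Energy Internet model of [1], clusters are energy subnets and agents are prosumers. All traffic between subnets passes through the leaders. This bottleneck makes $s_2(\mathcal L)$ small but has little effect on $R$.

Consider $m$ subnets with $n_0\ge2$ prosumers each. Let each subnet be a star centered at its leader, let $\mathcal G_L$ be complete, and use unit weights. Then $d=1$, $R=2+2/m$ and $r^2=1-1/m^2$. By Theorem 1,

$$c\ge\tfrac54\big(\kappa_0^2/\eta+\kappa_0\big)$$

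suffices for all $m$ and $n_0$. On the other hand, the Rayleigh quotient of the centered indicator of one subnet gives $s_2(\mathcal L)\le m/n_0$. Condition (1) therefore requires $c>n_0\kappa_0^2/(4m\eta)$.

The table compares the two network factors for unit weights. Its last four rows have single-agent clusters, and the resistance estimates for tori are classical [16].

| Network | Spectral factor $1/s_2(\mathcal L)$ | Resistance factor $\Lambda$ |
|---|---|---|
| Star subnets, complete leader graph | $\ge n_0/m$ | $<5/4$ |
| Path | $\sim m^2/\pi^2$ | $(m-1)/4$ |
| Ring | $\sim m^2/(4\pi^2)$ | $(m^2-1)/(12m)$ |
| Square torus | $\Theta(m)$ | $\Theta(\log m)$ |
| Cubic torus | $\Theta(m^{2/3})$ | $\Theta(1)$ |

When the term $c\|\mathcal L\|$ dominates $\ell_{\mathcal A}$, the admissible step-sizes grow by the same factor by which $c$ is reduced.

## VI. CONCLUSION

The communication strength needed by the FBF iteration is of order $R\kappa_0^2/\eta$ on every multi-cluster network. Its leading constant is determined for two clusters, and for single-agent clusters on unit-weight networks of large resistance. These are worst-case statements about iteration (5), so a particular game or another algorithm may need less. For a general network, the limit points of $\eta c^*/\kappa_0^2$ lie between $R/4$ and $\Lambda\le3R/4$, and the exact value remains open.

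## APPENDIX: PROOFS

### Proof of Lemma 1

Let $\mathcal L^\circ$ be the Laplacian of $\mathcal G^\circ$. Put $p_j=((\mathcal L^{\circ})^\dagger)^{1/2}e_{o_j}$ and $\bar p=\sum_l\pi_lp_l$. Since $\bar R_{jl}=\|p_j-p_l\|^2$, the objective in (6) equals $\sum_l\pi_l\|p_l\|^2-\|\bar p\|^2$.

At the maximizer, its derivative in the direction $e_j-\pi$ is $\|p_j-\bar p\|^2-r^2$. Hence $\|p_j-\bar p\|\le r$.

The vector $a=e_{o_j}-\sum_l\pi_le_{o_l}$ is orthogonal to $\mathbf 1$. For scalar $y$ it follows that

$$(a^Ty)^2\le\big(a^T(\mathcal L^\circ)^\dagger a\big)\big(y^T\mathcal L^\circ y\big)=\|p_j-\bar p\|^2\,\mathcal E^\circ(y).$$

Summing over coordinates gives the vector case. ∎

### Proof of Lemma 2

Write $\xi=x-x^*$ and $E=\mathcal E(\hat x)$. It suffices to prove the claim with each of $c_1$, $c_2$ (when $m=2$) and $c_3$ in place of $\bar c$.

Let $\hat x^j$ and $\hat x^{-j}$ denote the functions $u\mapsto\hat x_u^j$ and $u\mapsto\hat x_u^{-j}$. Split $E=E'+E''$, where

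$$E'=\mathcal E_L(\hat x)+\sum_j\mathcal E_j(\hat x^j),\qquad E''=\sum_j\mathcal E_j(\hat x^{-j}).$$

*Step 1: reduction to $\mathcal G^\circ$.* Define $X(v_j)=\hat x_{v_j}$ and $X(o_j)=(x^j,\hat x_{v_j}^{-j})$. These definitions agree when $n_j=1$. For $u\in\mathcal V^j$, apply (2) on $\mathcal G^j$ to $v\mapsto\hat x_{v,u}$. Summing over $u$ gives

$$\|x^j-\hat x^j_{v_j}\|^2\le d_j\,\mathcal E_j(\hat x^j).\tag{8}$$

Therefore $\mathcal E^\circ(X)\le E'$.

Next put $\delta_u=\mathbf F_u(\hat x)-F_u(X(o_j))$ for $u\in\mathcal V^j$. Apply (2) on $\mathcal G^j$ to $v\mapsto F_u(x^j,\hat x_v^{-j})$, and sum over $u$:

$$\|\delta^j\|^2\le d_j\,\mathcal E_j\big(v\mapsto F^j(x^j,\hat x_v^{-j})\big)\le d_j\kappa_0^2\,\mathcal E_j(\hat x^{-j}).\tag{9}$$

Thus $\|\delta\|\le\kappa_0\sqrt{dE''}$.

*Step 2: an inequality on $\mathcal G^\circ$.* For an $\mathbb R^q$-valued function $\varphi$ on $\mathcal G^\circ$, write

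$$[\varphi]=\operatorname{col}(\varphi^j(o_j))_j,\qquad\|\varphi\|_\pi^2=\sum_j\pi_j\|\varphi(o_j)\|^2.$$

Apply Lemma 1 first to each cluster block, and then to the whole vector. This gives

$$\|[\varphi]-\bar\varphi\|^2\le r^2\mathcal E^\circ(\varphi),\qquad 0\le\|\varphi\|_\pi^2-\|\bar\varphi\|^2\le r^2\mathcal E^\circ(\varphi).\tag{10}$$

For $0<\theta\le1$, Young's inequality and (10) yield

$$\begin{aligned}\|[\varphi]\|^2&\le(1+\theta)\|\varphi\|_\pi^2+(1+\theta^{-1})r^2\mathcal E^\circ(\varphi),\\ \|[\varphi]\|^2&\ge(1-\theta)\|\bar\varphi\|^2-(\theta^{-1}-1)r^2\mathcal E^\circ(\varphi)\ge(1-\theta)\|\varphi\|_\pi^2-\theta^{-1}r^2\mathcal E^\circ(\varphi).\end{aligned}\tag{11}$$

Let $\epsilon=\eta/\kappa_0$, and define on $\mathcal G^\circ$

$$y=X-x^*,\quad y'=\frac{F(X)-F(x^*)}{\kappa_0},\quad\varphi=\frac{y+y'}2,\quad\psi=\frac{y-y'}2.$$

By Assumption 2, at each node,

$$\|\varphi\|^2-\|\psi\|^2\ge\epsilon\|y\|^2,\qquad\|\varphi\|^2+\|\psi\|^2\le\|y\|^2,\qquad\|\psi\|^2\le\tfrac12\|y\|^2.$$

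The same three inequalities hold for the differences along each edge. Note that $[y]=\xi$, and put $U=\|y\|_\pi$. Using the lower bound in (11) for $\varphi$ and the upper bound for $\psi$, we obtain

$$\langle\xi,[y']\rangle=\|[\varphi]\|^2-\|[\psi]\|^2\ge(\epsilon-\theta)U^2-r^2\Big(\frac1\theta+\frac12\Big)E'.\tag{12}$$

*Step 3: the threshold $c_1$.* We have $\mathbf F(\hat x)-F(x^*)=\kappa_0[y']+\delta$, and (10) gives $\|\xi\|\le U+r\sqrt{E'}$. For $0<t\le1$, Young's inequality gives

$$\frac{|\langle\xi,\delta\rangle|}{\kappa_0}\le(U+r\sqrt{E'})\sqrt{dE''}\le\frac{t\epsilon d}{4\Lambda}U^2+\frac{\Lambda}{t\epsilon}E''+\frac{r^2d}{4\Lambda}E'+\Lambda E''.$$

Take $\theta=t\epsilon r^2/\Lambda$ in (12). Since $r^2/2+r^2d/(4\Lambda)\le\Lambda$, the two estimates combine to

$$Q(\hat x)\ge(1-t)\eta U^2+\Big(c-\frac{\Lambda\kappa_0^2}{t\eta}-\Lambda\kappa_0\Big)E.$$

For $t=1$ this reads $Q\ge(c-c_1)E$. For $t=c_1/c$, the coefficient of $E$ is $\Lambda\kappa_0(1/t-1)\ge(1-t)\eta r^2$. Hence

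$$Q\ge(1-t)\eta(U^2+r^2E)\ge\tfrac12(1-t)\eta\|\xi\|^2.$$

*Step 4: the thresholds $c_2$ and $c_3$.* Suppose that

$$\|\mathbf F(\hat x)-F(x)\|^2\le4\eta c_\bullet E\tag{13}$$

for some $c_\bullet<c$. Strong monotonicity then gives $Q\ge\eta\|\xi\|^2-2\|\xi\|\sqrt{\eta c_\bullet E}+cE$. The right side is at least $(c-c_\bullet)E$, and at least $\eta(1-c_\bullet/c)\|\xi\|^2$. It remains to verify (13) for $c_3$ and $c_2$.

Let $\bar x=\frac1n\sum_u\hat x_u$. Comparing both terms with $F(\bar x)=\mathbf F(\mathbf 1_n\otimes\bar x)$ gives

$$\|\mathbf F(\hat x)-F(x)\|\le(\kappa+\kappa_0)\|\hat x-\mathbf 1_n\otimes\bar x\|\le(\kappa+\kappa_0)\sqrt{E/s_2(\mathcal L)}.$$

This is (13) for $c_3$.

Now let $m=2$ and $\kappa_1=\sqrt{\kappa_0^2-\eta^2}$. If $a,a'\in\mathbb R^q$ agree in the block of cluster 1, then $\|F^2(a)-F^2(a')\|\ge\eta\|a-a'\|$. Consequently $\|F^1(a)-F^1(a')\|\le\kappa_1\|a-a'\|$, and (9) holds for $j=1$ with $\kappa_1$ in place of $\kappa_0$. Using (2), (8) and the Cauchy–Schwarz inequality,

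$$\begin{aligned}\|\mathbf F^1(\hat x)-F^1(x)\|&\le\|\delta^1\|+\kappa_1\|\hat x^2_{v_1}-\hat x^2_{v_2}\|+\kappa_1\|\hat x^2_{v_2}-x^2\|\\&\le\kappa_1\Big(\sqrt{d_1\mathcal E_1(\hat x^2)}+\sqrt{R_{v_1v_2}\mathcal E_L(\hat x^2)}+\sqrt{d_2\mathcal E_2(\hat x^2)}\Big)\\&\le\kappa_1\sqrt{R\,\mathcal E(\hat x^2)}.\end{aligned}$$

Here the superscripts on $F$, $x$ and $\hat x$ index clusters. Square this bound and add its counterpart for cluster 2. The result is (13) for $c_2$. ∎

### Proof of Theorem 1

By (4), the $m$ blocks of $\mathbf b-\mathbf Ax^*+\mathbf 1_m\otimes a^*/m$ sum to zero. This vector therefore equals $\mathbf L_0z^*$ for some $z^*$. Then $\operatorname{col}(\mathbf 1_n\otimes x^*,z^*,\lambda^*,\mathbf 1_m\otimes\mu^*)$ is a zero of $\mathcal A+\mathcal B$.

Let $\varpi^*$ be any zero whose first component is $\mathbf 1_n\otimes x^*$. The operator $\mathcal B$ is maximally monotone, being the subdifferential of a proper closed convex function. The terms of $\mathcal A$ containing $\mathbf L$, $\mathbf L_0$ and $\mathbf A$ form a skew-symmetric map. Hence

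$$\langle a,\varpi-\varpi^*\rangle\ge Q(\hat x)\qquad\text{for all }a\in(\mathcal A+\mathcal B)\varpi.\tag{14}$$

Taking $a=0$ and using Lemma 2 shows that every zero has first component $\mathbf 1_n\otimes x^*$. Thus (14) holds for every zero $\varpi^*$.

The rest is Tseng's argument [2], which needs only (14) in place of monotonicity. From (5),

$$a_k:=\Psi(\varpi[k]-\varpi[k+1])\in(\mathcal A+\mathcal B)\varpi[k'],$$

$$\|\varpi[k+1]-\varpi[k']\|_\Psi\le\chi\|\varpi[k]-\varpi[k']\|_\Psi.$$

Since $\chi<1$, these relations show that fixed points of $\mathcal T$ are zeros. The converse is immediate from (5). Expanding the squares,

$$\begin{aligned}\|\varpi[k+1]-\varpi^*\|_\Psi^2-\|\varpi[k]-\varpi^*\|_\Psi^2&=\|\varpi[k+1]-\varpi[k']\|_\Psi^2-\|\varpi[k]-\varpi[k']\|_\Psi^2-2\langle a_k,\varpi[k']-\varpi^*\rangle\\&\le-(1-\chi^2)\|\varpi[k]-\varpi[k']\|_\Psi^2-2Q(\hat x[k']).\end{aligned}$$

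With Lemma 2, this gives Fejér monotonicity, and summing over $k$ gives (7). It also gives $\varpi[k]-\varpi[k']\to0$, and hence $a_k\to0$.

The graph of $\mathcal A+\mathcal B$ is closed, so any accumulation point of the bounded sequence $\{\varpi[k]\}$ is a zero. Fejér monotonicity with respect to that point forces the whole sequence to converge to it. ∎

### Proof of Theorem 2

*Test games.* Let $N$ be a real skew-symmetric $n\times n$ matrix with $N_{uv}=0$ whenever $u$ and $v$ are in the same cluster. Let $\eta'\ge\eta$ and $\eta'^2+\|N\|^2\le\kappa_0^2$. Take $q_j=w=1$, $A^j=0$ and $b^j=1$. Let $h_u$ be the convex indicator of $[-1,1]$, and set

$$f_u(x)=\tfrac12\eta'x_u^2+x_u\sum_vN_{uv}x_v.$$

Then $F(x)=Mx$ with $M=\eta'I+N$. Assumptions 1–2 hold and $x^*=0$. Also $\mathbf F_u(\hat x)=\sum_vM_{uv}\hat x_{u,v}$, so $\kappa=\kappa_0$ is allowed.

*An oscillation criterion.* For a nonzero diagonal matrix $D\succeq0$, a number $\tau\ge0$ and a nonreal $s$, define

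$$\Gamma(s)=(sD+c\mathcal L)^{-1},\qquad\Delta(s)=\det\Big(I+M\circ\Gamma(s)+\frac\tau sL^2\operatorname{Diag}\Gamma(s)\Big),$$

where $L^2$ is the square of $L$. The inverse exists: a null vector $y$ would satisfy $y^HDy=y^H\mathcal Ly=0$, so it would be constant and then zero. For $y=\Gamma e_u$ we have $\overline{\Gamma_{uu}}=s\,y^HDy+c\,y^H\mathcal Ly$. Thus $\Gamma_{uu}\ne0$, and $\operatorname{Re}\Gamma_{uu}\ge0$ when $s$ is purely imaginary.

**Claim.** Let $D\succ0$ and $t,\tau>0$. Suppose $\Delta(s)=0$, and suppose $\zeta=1+ts+t^2s^2$ is nonreal with $|\zeta|=1$. Then, with $\rho_u=t/D_{uu}$, $\tau_u=t\tau$ and any $\sigma^j,\nu^j$, there is an orbit of (5) along which $x[k]$ does not converge.

To prove the claim, start from $z=\mu=0$. These variables stay zero. As long as the projection onto $[-1,1]^n$ is inactive, one iteration multiplies $(\hat x,\lambda)$ by $I+Z+Z^2$. In terms of the columns $y_v=(\hat x_{u,v})_u$, the real linear map $Z$ is

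$$y_v\mapsto-tD^{-1}\big(c\mathcal Ly_v+(\mathbf F(\hat x)+L\lambda)_v\,e_v\big),\qquad\lambda\mapsto t\tau Lx.$$

Let $g\ne0$ be a null vector of the matrix defining $\Delta(s)$. Put $y_v=-g_v\Gamma e_v$, so that $x=-(\operatorname{Diag}\Gamma)g\ne0$, and put $\lambda=(\tau/s)Lx$. Then $\mathbf F(\hat x)+L\lambda=g$. Hence $(\hat x,\lambda)$ is an eigenvector of $Z$ with eigenvalue $ts$.

Scale this eigenvector to be small. Then $\operatorname{Re}\big(\zeta^k(\hat x,\lambda)\big)$ never activates the projection, so it is an orbit of (5). Its decision component $\operatorname{Re}(\zeta^kx)$ has no limit, because $\zeta$ is nonreal, $|\zeta|=1$ and $x\neq 0$. This proves the claim.

For bounded $s$ and small $t$ we will use

$$|\zeta|^2=1+t\big(2\operatorname{Re}s+O(t)\big),\qquad\operatorname{Im}\zeta=t\,(1+2t\operatorname{Re}s)\operatorname{Im}s.\tag{15}$$

*Part 1.* Choose $u,v$ in different clusters with $R_{uv}=R$. Take

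$$\eta'=\eta,\quad N=K(e_ue_v^T-e_ve_u^T),\quad D=\tfrac12(e_ue_u^T+e_ve_v^T)+\delta I,\quad\tau=\delta,\quad t=\delta^2,$$

and put $\gamma=4c/R$.

At $\delta=0$, the Schur complement of $sD+c\mathcal L$ onto $\{u,v\}$ is $\frac s2I+\frac cR\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Therefore

$$\Gamma_{uu}=\Gamma_{vv}=\frac{2s+\gamma}{s(s+\gamma)},\qquad\Gamma_{uv}=\frac\gamma{s(s+\gamma)}.$$

With $P(s)=s^2+(\gamma+2\eta)s+\eta\gamma$, this gives

$$\Delta(s)=\frac{P(s)^2+K^2\gamma^2}{s^2(s+\gamma)^2}\prod_{u'\ne u,v}(1+\eta\Gamma_{u'u'}).$$

The product does not vanish at nonzero imaginary $s$. The equation $P(s)=\mathrm iK\gamma$ holds at

$$s^\circ=\mathrm i\sqrt{\eta\gamma},\qquad K^\circ=(\gamma+2\eta)\sqrt{\eta/\gamma}.$$

Since $P'(s^\circ)\ne0$, the point $s^\circ$ is a simple zero of $\Delta$. The hypothesis on $c$ means $4\eta\le\gamma<\kappa_0^2/\eta-6\eta$. Hence

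$$\eta^2+(K^\circ)^2=\eta\gamma+5\eta^2+4\eta^3/\gamma<\kappa_0^2,$$

and every $K$ near $K^\circ$ defines an admissible test game.

The function $\Delta$ is analytic in $(s,K,\delta)$ near $(s^\circ,K^\circ,0)$. The implicit function theorem gives an analytic branch of zeros $s(K,\delta)$, with

$$\operatorname{Re}\frac{\partial s}{\partial K}(K^\circ,0)=\operatorname{Re}\frac{\mathrm i\gamma}{\gamma+2\eta+2\mathrm i\sqrt{\eta\gamma}}>0.$$

Fix $K_-<K^\circ<K_+$ close to $K^\circ$, so that $\operatorname{Re}s(K_-,0)<0<\operatorname{Re}s(K_+,0)$. By (15), for all small $\delta>0$ we have $|\zeta|<1$ at $K_-$ and $|\zeta|>1$ at $K_+$, and $\zeta$ is nonreal in between. Some $K\in(K_-,K_+)$ therefore gives $|\zeta|=1$, and the claim applies.

Finally, $\rho_u\le\delta$ and $\tau_u=\delta^3$, and we may take $\sigma^j=\nu^j=\delta$. The constant $\ell_{\mathcal A}$ can be chosen uniformly in $K\in[K_-,K_+]$. So Assumption 4 holds for small $\delta$.

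*Part 2.* Here $L=0$, and we may assume $r^2>R_0$. We first construct a suitable game, then estimate a coefficient $g$ that measures its instability, and finally apply the claim.

Two-color a spanning tree. For each agent $u$, choose a neighbor $u^+$ of the other color. Draw $u$ from the maximizer $\pi$ in (6), and order the pair $\{u,u^+\}$ by color. Let $J$ be the law of this ordered pair, viewed as an $n\times n$ matrix. Its marginals $\alpha$ and $\alpha'$ have disjoint supports.

For $0<\theta<1$, set

$$B_{uv}=\frac{(1+\theta)\alpha_u\alpha'_v-\theta J_{uv}}{\sqrt{\alpha_u\alpha'_v}}$$

when $\alpha_u\alpha'_v>0$, and $B_{uv}=0$ otherwise. The matrix with entries $J_{uv}/\sqrt{\alpha_u\alpha_v'}$ has norm at most one by the Cauchy–Schwarz inequality. It maps $\sqrt{\alpha'}$ to $\sqrt\alpha$, and its transpose maps $\sqrt\alpha$ to $\sqrt{\alpha'}$, where square roots are entrywise. Hence $B$ has this same singular pair with singular value $1$, and its other singular values are at most $\theta$.

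It follows that $N_0=B-B^T$ is skew-symmetric with norm one and zero diagonal. Its eigenvalue $-\mathrm i$ is simple, with unit eigenvector $y=(\sqrt\alpha-\mathrm i\sqrt{\alpha'})/\sqrt2$.

Let $p$ be a positive probability vector. Choose a $\operatorname{diag}(p)$-orthonormal basis with $\mathcal L\phi_k=\omega_k\operatorname{diag}(p)\phi_k$ and $\phi_1=\mathbf 1$. Then

$$\big(s\operatorname{diag}(p)+\varepsilon^{-1}\mathcal L\big)^{-1}=\frac{\mathbf 1\mathbf 1^T}s+\varepsilon\sum_{k\ge2}\frac{\phi_k\phi_k^T}{\omega_k+\varepsilon s}=\frac{\mathbf 1\mathbf 1^T}s+\varepsilon G+O(\varepsilon^2),\tag{16}$$

where $G=\sum_{k\ge2}\phi_k\phi_k^T/\omega_k$. Since $Gp=0$ and $\mathcal LG\mathcal L=\mathcal L$, we have

$$G=(I-\mathbf 1p^T)\mathcal L^\dagger(I-p\mathbf 1^T).$$

This formula extends $G\succeq0$ continuously to all probability vectors $p$, and it gives $G_{uu}+G_{vv}-2G_{uv}=R_{uv}$. Define

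$$g=-\sqrt\alpha^{\,T}(B\circ G)\sqrt{\alpha'}=-(1+\theta)\alpha^TG\alpha'+\theta\sum_{u,v}J_{uv}G_{uv}.$$

Direct computation gives $y^H(N_0\circ G)y=\mathrm ig$.

Consider the limiting values $\theta=1$ and $p=(\alpha+\alpha')/2$. There $G\alpha'=-G\alpha$, so

$$g=2\alpha^TG\alpha+\frac12\sum_{u,v}p_up_vR_{uv}-\frac12\sum_{u,v}J_{uv}R_{uv}.$$

The first term is nonnegative, and the last is at least $-R_0/2$. A sample from $p$ is obtained by drawing $u$ from $\pi$ and moving to $u^+$ with probability $1/2$. The triangle inequality for resistance therefore gives $\sum p_up_vR_{uv}\ge2r^2-R_0$. Thus $g\ge r^2-R_0$ at the limiting values.

Let $0<g_1<r^2-R_0$ be arbitrary. By continuity, fix $\theta<1$ and a positive $p$ with $g>g_1$. Then fix $g_2>g$. For large $\kappa_0/\eta$ and $\beta\in[g_1,g_2]$, put

$$K=\sqrt{\kappa_0^2-(g_2\eta/g_1)^2},\quad c=\frac{g_1K^2}\eta,\quad\varepsilon=\frac Kc,$$

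$$N=KN_0,\quad\eta'=\frac{\beta\eta}{g_1},\quad D=K\operatorname{diag}(p).$$

These are admissible test games, with $M=K(N_0+\varepsilon\beta I)$. Moreover $\varepsilon\to0$ as $\kappa_0/\eta\to\infty$. By (16),

$$s^n\Delta(s)=\det\big(sI+N_0+\varepsilon(\beta I+sN_0\circ G)+O(\varepsilon^2)\big),$$

and the matrix is analytic near $(s,\varepsilon)=(\mathrm i,0)$. At $\varepsilon=0$ the zero $s=\mathrm i$ is simple, with right and left null vectors $y$ and $y^H$. Implicit differentiation gives a branch of zeros, continuous in $\beta$, with

$$s=\mathrm i-\varepsilon\,y^H(\beta I+\mathrm iN_0\circ G)y+O(\varepsilon^2)=\mathrm i+\varepsilon(g-\beta)+O(\varepsilon^2),$$

uniformly on $[g_1,g_2]$.

For small $\varepsilon$, the real part is positive at $\beta=g_1$ and negative at $\beta=g_2$. Fix such an $\varepsilon$ and take $\tau=1$. For every sufficiently small $t$, (15) and the intermediate value theorem give a $\beta$ to which the claim applies. With $\sigma^j=\nu^j=t$, Assumption 4 holds as well. Hence $c^*\ge g_1K^2/\eta$. Since $K/\kappa_0\to1$ and $g_1<r^2-R_0$ was arbitrary, part 2 follows.

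For Remark 3, the objective in (6) is concave, so by symmetry $\pi$ can be taken uniform. Use the bipartite coloring of the ring or torus, and let $u\mapsto u^+$ be a perfect matching. Then $p=(\alpha+\alpha')/2$ is uniform, so all $\rho_u$ are equal. The other step-sizes do not affect the orbit and can be given the same value. ∎

### Proof of Theorem 3

Theorem 1 gives $c^*\le c_1$ for $m\ge3$. For $m=2$ it gives $c^*\le c_2$, and $c_2\le c_1$ because $\Lambda\ge R/4$.

If $\kappa_0\ge4\eta$, the interval in Theorem 2(1) is nonempty, so $c^*$ is at least its right endpoint. This endpoint is at least $\frac5{32}R\kappa_0^2/\eta$, while $c_1\le\frac34\cdot\frac54R\kappa_0^2/\eta$. This proves parts 1 and 2.

In part 3 we have $\Lambda=r^2$ and $R_0\le1$. The claim follows from $c^*\le c_1$ and Theorem 2(2). ∎
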